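# TollPub: Truthful Differentially Private Anonymization With an Asymptotically Optimal Worst-Case Loss per Equivalence Class

Claude

*Autonomous unpublished manuscript*

**Abstract:** The SafePub algorithm of Bild, Kuhn and Prasser publishes truthful, $k$-anonymous microdata under $(\epsilon,\delta)$-differential privacy. It discards an expected fraction of at least $e^{-\epsilon}$ of all records, and no bound on the quality of its output has been proved. In this article we present a truthful, $k$-anonymous and $(\epsilon,\delta)$-differentially private algorithm whose loss is proportional to the number of equivalence classes instead. We consider quality models which add up a value in $[0,1]$ for each published record. For $n$ records, $G$ full-domain generalization schemes and $\delta\le 1/e$, the expected quality falls short of that of any non-private anonymization by at most $k+1+(\sqrt{\ln(2G/\delta)}+\sqrt6)^2/\epsilon$ per class of that anonymization, plus $\delta n/\epsilon$ in total. The algorithm takes time linear in $n$ and $G$ for full-domain generalization. It also supports arbitrary local recoding, in exponential time. We further prove a matching lower bound. For fixed $\epsilon$ and $\ln(1/\delta)/\ln(2\log_2G)\to\infty$, the best possible loss per class, in the worst case over hierarchies and quality models, is $(1+o(1))(k+\ln(G/\delta)/\epsilon)$.

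**Keywords:** Data privacy, differential privacy, anonymization, generalization, local recoding, lower bounds.

## 1 Introduction

Organizations which publish personal data are often asked to meet two requirements at once. The release should carry a formal privacy guarantee, and every published record should be a correct statement about an actual individual. The second requirement is called *truthfulness*.

Traditional anonymization algorithms are truthful by design. They coarsen values and remove records until a condition such as *$k$-anonymity* holds [19], and they search for the transformation that does the least damage. *Differential privacy* [9] offers stronger protection, but the usual ways of achieving it create records which nobody has contributed.

Li, Qardaji and Su [14] connected the two approaches. They showed that a random sample which is generalized in a predetermined way and then $k$-anonymized is differentially private. Bild, Kuhn and Prasser [3] made the parameters of this result computable and added a private search for the generalization. The main guarantee for their algorithm, *SafePub*, is that it outputs truthful, $k$-anonymous data and satisfies $(\epsilon_{anon}+\epsilon_{search},\delta)$-differential privacy.

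This guarantee leaves three issues open. First, sampling removes a fixed share of the data, about 41% with the recommended parameters, however large the equivalence classes are. Second, the search covers only full-domain generalization, and the quality of its result is supported by experiments only. Third, it does not say how much of the loss is unavoidable.

### 1.1 Contributions and Outline

We present an algorithm, *TollPub*, which is also truthful, $k$-anonymous and $(\epsilon,\delta)$-differentially private. For additive quality models with values in $[0,1]$ it addresses all three issues.

On the algorithmic side, we bound its expected loss relative to every non-private anonymization in the solution space. Apart from a term $\delta n/\epsilon$, the loss is at most

$$k+\frac{\ln(G/\delta)+O\big(\sqrt{\ln(G/\delta)}\big)}{\epsilon}+1$$

per equivalence class, where $G$ is the number of full-domain schemes and $\delta\le1/e$. The solution space may contain all local recodings, although we give an efficient implementation only for full-domain generalization.

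On the side of lower bounds, we show that the leading term, including its constant, cannot be improved in the worst case. This holds for fixed $\epsilon$ when $\delta$ is superpolynomially small in the number of attributes.

The main obstacle is the division of the privacy budget. Suppose that the search costs $\ln(G)/\epsilon_1$ and the release costs $\ln(1/\delta)/\epsilon_2$, with $\epsilon_1+\epsilon_2=\epsilon$. The sum is at least $(\sqrt{\ln G}+\sqrt{\ln(1/\delta)})^2/\epsilon$, which can be twice our leading term. We avoid this by letting the same random variables steer the search and determine how many records are removed. Both steps can then use almost the whole budget.

Section 2 fixes notation, and Section 3 states the algorithm and the main theorem. Sections 4 to 6 cover the anonymization operator, the score function and the search strategy. Section 7 analyzes complexity, parameters and optimality. Section 8 discusses related work, and Sections 9 and 10 conclude.

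## 2 Background and Preliminaries

### 2.1 Datasets and Transformation Models

A dataset $D$ is a finite multiset of records with $m$ attributes, each with a finite domain. Attribute $i$ has a *generalization hierarchy*. This is a tree with levels $0,\dots,h_i$ whose leaves, all on level 0, are the values of the attribute and whose root is $*$.

A *label* is a tuple consisting of one node of each hierarchy. It *covers* a record if each of its nodes equals, or is an ancestor of, the corresponding value. A *full-domain scheme* fixes one level per attribute and maps each record to the label on these levels which covers it. There are $G=\prod_i(h_i+1)$ such schemes, and each record is covered by exactly $G$ labels.

An output is an unordered multiset $S$ of labels, from which suppressed records are omitted. The copies of one label form an *equivalence class*, and $cl(S)$ is the number of classes.

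**Definition 1.** An output $S$ is *$k$-anonymous* if each of its classes has at least $k$ elements. It is *truthful* for $D$ if its elements can be matched to distinct elements of $D$ which they cover.

### 2.2 Solution Spaces

A *solution space* $\mathcal F$ is a nonempty family of sets of labels which is closed under taking subsets and does not depend on the data. An *anonymization* of $D$ is a truthful output whose set of labels belongs to $\mathcal F$.

For *full-domain generalization*, $\mathcal F$ consists of the subsets of the image of any one full-domain scheme. For *local recoding*, it contains all sets of labels. Intermediate models such as subtree generalization are covered as well.

### 2.3 Quality Models

A *quality function* $u$ assigns a value in $[0,1]$ to each label, independently of the data. The quality of an output is $Q(S)=\sum_{v\in S}u(v)$, counted with multiplicity. Up to an affine transformation, the Granularity and Generalization Intensity models used in [3] have this form. For Granularity, $u(v)$ is one minus the average fraction of the attribute domains which lies below the nodes of $v$.

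### 2.4 Differential Privacy

**Definition 2** ([9])**.** A mechanism $\mathcal M$ satisfies *$(\epsilon,\delta)$-differential privacy* if

$$P[\mathcal M(D_1)\in O]\le e^{\epsilon}P[\mathcal M(D_2)\in O]+\delta$$

for all sets $O$ of outputs and all datasets $D_1,D_2$ which differ by the addition or removal of one record.

If $D_1$ and $D_2$ differ by $j$ records, then applying the definition $j$ times and using $e^\epsilon-1\ge\epsilon$ gives

$$P[\mathcal M(D_1)\in O]\le e^{\epsilon j}\big(P[\mathcal M(D_2)\in O]+\delta/\epsilon\big).\tag{1}$$

SafePub rests on the following result, which we quote for comparison only.

**Theorem 1** ([14]; [3, Theorem 3])**.** *Let $0<\rho\le1-e^{-\epsilon}$ and $\xi=1-(1-\rho)e^{-\epsilon}$. Keep each record independently with probability $\rho$, apply a fixed generalization scheme, and remove all classes with fewer than $k$ records. This is $(\epsilon,\delta)$-differentially private for $\delta=\max_{n\ge\lceil k/\xi-1\rceil}P[\mathrm{Bin}(n,\rho)>\xi n]$.*

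We compare mechanisms by how much quality they give up for each class.

**Definition 3.** A mechanism is *compliant* if it is $(\epsilon,\delta)$-differentially private and always returns a $k$-anonymous anonymization of its input. It has *price* $\lambda$ if, for every dataset $D$ and every anonymization $S^*$ of $D$,

$$\mathbb E\,Q(\mathcal M(D))\ \ge\ Q(S^*)-\lambda\cdot cl(S^*)-\delta|D|/\epsilon.\tag{2}$$

The competitor $S^*$ may be chosen with full knowledge of $D$. The last term is below $1/\epsilon$ under the usual choice $\delta<1/|D|$.

No mechanism which samples as in Theorem 1 has a finite price in general. On $n$ copies of a record of quality one, its expected quality is at most $(1-e^{-\epsilon})n$. If $\delta/\epsilon<e^{-\epsilon}$, this violates (2) for every $\lambda$ once $n$ is large.

## 3 Overview of the Approach

TollPub gives every candidate label a secret random *toll*. It selects a set of labels, favoring those whose contribution to quality exceeds their tolls. Each selected label then pays its toll by dropping records.

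Let $\epsilon>0$, $0<\delta\le1/e$ and $\ell=\ln(2G/\delta)$. We use the parameters

$$\gamma=\frac{\epsilon\sqrt6}{2(\sqrt\ell+\sqrt6)},\quad \beta=\epsilon-\gamma,\quad \alpha=\epsilon-2\gamma,\quad \tau=1+\frac{\ell}{\alpha},\quad \mu=k+\frac2\gamma.\tag{3}$$

Since $\ell>3/2$, we have $0<\gamma\le\alpha$ and $\beta\ge\epsilon/2$. Let $A(D)$ be the set of labels of positive quality which cover some record of $D$. Then $|A(D)|\le G|D|$.

> **Input:** Dataset $D$, parameters $\epsilon,\delta,k$, quality function $u$, solution space $\mathcal F$
>
> 1. Let $L=A(D)$ be the set of candidates.
> 2. Draw independent tolls $N=(N_v)_{v\in L}$ from the density (4).
> 3. Draw $V\in\mathcal F$ with $V\subseteq L$, with probability proportional to $\exp(\beta\, s_D(V,N))$, where $s_D$ is the score (5).
> 4. Assign each record covered by $V$ to the label of highest quality in $V$ which covers it, breaking ties by a fixed order. Let $c_v$ be the number of records assigned to $v$.
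> 5. For $v\in V$, let $y_v=\lfloor c_v-N_v/u(v)\rfloor$.
> 6. **Return** $y_v$ copies of each $v\in V$ with $y_v\ge k$.

**Fig. 1.** The TollPub mechanism. Neither $N$ nor $V$ is published.

**Theorem 2** (Main theorem)**.** *Let $\epsilon>0$, $0<\delta\le1/e$ and $k\ge1$. For all hierarchies, quality functions and solution spaces, TollPub is compliant and has price*

$$\lambda=k+1+\frac{\big(\sqrt{\ln(2G/\delta)}+\sqrt6\big)^2}{\epsilon}.$$

The theorem follows from Lemma 4 and Theorems 6 and 8 below.

For example, let $S^*$ be the best $K$-anonymous anonymization of $n$ records. It has at most $n/K$ classes. Hence the expected quality per input record is at most $\lambda/K+\delta/\epsilon$ below that of $S^*$. This holds for all $K$ at once, because $K$ is not an input of the algorithm.

## 4 Anonymization Operator

The operator consists of lines 4 to 6. The tolls which it subtracts are non-negative and have the continuous density

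$$p(z)=\begin{cases}p(\tau)\,e^{\alpha(z-\tau)},&0\le z\le\tau,\\ p(\tau)\,e^{-\gamma(z-\tau)},&z\ge\tau,\end{cases}\tag{4}$$

where $p(\tau)$ is the normalizing constant. When $\ell$ is large, the density rises at a rate close to $\epsilon$ and falls much more slowly. We write $\kappa=e^{-\alpha\tau}=\delta e^{-\alpha}/(2G)$.

**Lemma 3.** *A toll $N_v$ has the following properties.*

- *(a) $e^{-\gamma}p(z)\le p(z+z')\le e^{\alpha}p(z)$ for $z\ge0$ and $0\le z'\le1$.*
- *(b) $p(0)\le\gamma\kappa$.*
- *(c) $P[N_v<1]\le\delta/(2G)$.*
- *(d) $\mathbb E\,e^{-\beta N_v}\le\kappa$.*
- *(e) $\mathbb E\,N_v\le\tau+1/\gamma$.*

*Proof.* The slope of $\ln p$ is $\alpha$ or $-\gamma$. This gives (a), and also $p(z)\le p(0)e^{\alpha z}$. The mass above $\tau$ is $p(\tau)/\gamma$, so $p(\tau)\le\gamma$, which gives (b).

Next, $P[N_v<1]\le p(0)e^\alpha/\alpha\le\kappa e^\alpha$ because $\gamma\le\alpha$, and this is (c). Similarly, $\mathbb E\,e^{-\beta N_v}\le p(0)/(\beta-\alpha)\le\kappa$ because $\beta-\alpha=\gamma$. Finally, $\mathbb E\,N_v\le\tau+p(\tau)/\gamma^2\le\tau+1/\gamma$. □

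**Lemma 4.** *For all $V$ and $N$, the output $S$ is a $k$-anonymous anonymization of $D$, and*

$$Q(S)\ge\sum_{v\in V}\big(u(v)c_v-N_v-k\big).$$

*Proof.* We have $y_v\le c_v$, and each record is assigned to at most one label, which covers it. Hence $S$ is truthful. Its labels form a subset of $V\in\mathcal F$, and line 6 ensures $k$-anonymity.

Let $z=c_v-N_v/u(v)$. If $y_v\ge k$, then more than $z-1\ge z-k$ copies of $v$ are published. Otherwise none is published, and $z-k<0$. In both cases $v$ contributes at least $u(v)(z-k)\ge u(v)c_v-N_v-k$. □

## 5 Quality Assessment

For a record $r$ and a set $V$ of labels, let $u_r(V)$ be the highest quality of a label in $V$ which covers $r$, and zero if there is none.

**Definition 4.** The *score* of $V$ is

$$s_D(V,N)=\sum_{r\in D}u_r(V)-\sum_{v\in V}(N_v+\mu).\tag{5}$$

The first sum equals $\sum_{v\in V}u(v)c_v$. Lemma 4 therefore yields

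$$Q(S)\ge s_D(V,N)+\frac2\gamma|V|.\tag{6}$$

An ordinary sensitivity bound would compare scores under the same tolls. We instead allow one toll to change, so that it absorbs the additional record.

Fix a finite set $L$ of labels of positive quality and a record $x$. For $V\subseteq L$ we define a vector $d(V)\in[0,1]^L$. If line 4 assigns $x$ to $v\in V$, then $d(V)$ has the entry $u(v)$ at $v$ and zeros elsewhere. If $V$ does not cover $x$, then $d(V)=0$.

**Lemma 5.** *Let $D'=D\cup\{x\}$, $V\subseteq L$, $N\in[0,\infty)^L$ and $N'=N+d(V)$.*

- *(a) The operator returns the same output for $(D',V,N')$ as for $(D,V,N)$.*
- *(b) For every $W\subseteq L$, the difference $s_{D'}(W,N')-s_D(W,N)$ lies in $[0,1]$. It is zero for $W=V$.*

*Proof.* Suppose first that $V$ does not cover $x$. Then no count and no toll changes. The difference in (b) is $u_x(W)$, which vanishes for $W=V$.

Now suppose that $x$ is assigned to $v$. Then $c_v$ and $N_v/u(v)$ both grow by one, and all other counts and tolls stay the same. This proves (a). If $v\notin W$, the difference in (b) is $u_x(W)\in[0,1]$. If $v\in W$, it is $u_x(W)-u(v)$, which lies in $[0,1]$ because $v$ covers $x$. For $W=V$ we have $u_x(V)=u(v)$. □

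## 6 Search Strategy

Line 3 is an exponential mechanism [16] with the distribution

$$\pi_D(V\mid N)=\frac{e^{\beta s_D(V,N)}}{Z_D(N)},\qquad Z_D(N)=\sum_{W\in\mathcal F,\ W\subseteq L}e^{\beta s_D(W,N)}.$$

We analyze it together with the operator, without using a composition theorem. The privacy guarantee is as follows.

**Theorem 6.** *TollPub satisfies $(\epsilon,\delta)$-differential privacy.*

*Proof.* Let $\mathcal M$ denote TollPub, let $D'=D\cup\{x\}$, and let $O$ be a set of outputs. Put $L=A(D')$, and let $\mathcal M_L$ be TollPub with line 1 replaced by this fixed candidate set. Then $\mathcal M_L(D')=\mathcal M(D')$.

*Step 1: a common candidate set.* Let $I_D(V,N)$ indicate that the output for $(D,V,N)$ lies in $O$, and write $p(N)=\prod_{v\in L}p(N_v)$. Then

$$P[\mathcal M_L(D)\in O]=\sum_V\int_{N\ge0}I_D(V,N)\,\pi_D(V\mid N)\,p(N)\,dN,$$

and likewise for $D'$. Fix $V$ and put $N'=N+d(V)$. By Lemma 5(b), passing from $(D,N)$ to $(D',N')$ leaves the numerator of $\pi(V\mid\cdot)$ unchanged and multiplies the denominator by a factor in $[1,e^\beta]$. Hence

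$$e^{-\beta}\pi_D(V\mid N)\le\pi_{D'}(V\mid N')\le\pi_D(V\mid N).$$

Lemma 3(a) gives $e^{-\gamma}p(N)\le p(N')\le e^\alpha p(N)$, and Lemma 5(a) gives $I_{D'}(V,N')=I_D(V,N)$. Define

$$T=\sum_V\int_{N'\ge d(V)}I_{D'}(V,N')\,\pi_{D'}(V\mid N')\,p(N')\,dN'.$$

Substituting $N'=N+d(V)$ in each integral and using $\beta+\gamma=\epsilon$, we obtain

$$e^{-\epsilon}P[\mathcal M_L(D)\in O]\le T\le e^{\alpha}P[\mathcal M_L(D)\in O].$$

The quantity $T$ is the probability $P[\mathcal M(D')\in O]$ with some pairs $(V,N')$ left out. In each such pair, some label which covers $x$ has a toll below one. There are at most $G$ such labels, so these pairs have total probability at most $\delta/2$ by Lemma 3(c). Therefore

$$e^{-\epsilon}P[\mathcal M_L(D)\in O]\le P[\mathcal M(D')\in O]\le e^\alpha P[\mathcal M_L(D)\in O]+\delta/2.\tag{7}$$

*Step 2: the new candidates.* Given $N$, the set selected by $\mathcal M(D)$ is distributed like the set selected by $\mathcal M_L(D)$ conditioned on $V\subseteq A(D)$. The total variation distance between the two outputs is thus at most the probability that $\mathcal M_L(D)$ selects a label $v\in L\setminus A(D)$.

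Such a label covers no record of $D$. Removing it from a set in $\mathcal F$ gives another set in $\mathcal F$, whose score is higher by $N_v+\mu$. Given $N$, it is therefore selected with probability at most $e^{-\beta N_v}$. There are at most $G$ such labels, since all of them cover $x$. By Lemma 3(d),

$$\big|P[\mathcal M_L(D)\in O]-P[\mathcal M(D)\in O]\big|\le G\kappa=\delta e^{-\alpha}/2.\tag{8}$$

Combining (7) and (8) gives

$$P[\mathcal M(D')\in O]\le e^\alpha P[\mathcal M(D)\in O]+\delta,\qquad P[\mathcal M(D)\in O]\le e^\epsilon P[\mathcal M(D')\in O]+\delta/2.$$

As $\alpha<\epsilon$, the claim follows. □

We now turn to quality. The expected score of an exponential mechanism falls short of the optimum by at most its entropy divided by $\beta$. Without random tolls, this entropy could be about $\ln G$ per selected label, and we would pay for $\ln G$ a second time.

The tolls prevent this. Their density grows at rate $\alpha$, while the weight of a label decays at the larger rate $\beta$. Among many similar labels, the few with the lowest tolls therefore receive most of the probability.

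The next lemma makes this precise. Let $H_2(\sigma)=-\sigma\ln\sigma-(1-\sigma)\ln(1-\sigma)$ be the binary entropy.

**Lemma 7.** *Let $\theta\in\mathbb R$ and $\sigma(z)=1/(1+e^{\beta(z-\theta)})$. Then a toll $N_v$ satisfies*

$$\mathbb E\,H_2(\sigma(N_v))\le\frac{2\beta}{\gamma}\,\mathbb E\,\sigma(N_v)+\kappa.$$

The proof is given in Appendix A.

**Theorem 8.** *TollPub has price $\tau+1/\gamma+\mu=k+1+(\sqrt\ell+\sqrt6)^2/\epsilon$.*

*Proof.* Let $H(N)$ be the entropy of $\pi_D(\cdot\mid N)$, and let $\sigma_v(N)$ be the probability of $v\in V$ given $N$. The set $V$ is determined by the indicators of its elements. Subadditivity of entropy therefore gives

$$H(N)\le\sum_{v\in A(D)}H_2(\sigma_v(N)).$$

Fix all tolls except $N_v$. Then

$$\sigma_v=\frac{Z_1e^{-\beta N_v}}{Z_1e^{-\beta N_v}+Z_0}$$

with constants $Z_1\ge0$ and $Z_0>0$, where the latter is positive because $\emptyset\in\mathcal F$. So $\sigma_v$ either vanishes identically or has the form in Lemma 7. In both cases the inequality of that lemma holds. We average it over the other tolls and sum over $v$. Since $|A(D)|\kappa\le\delta|D|/2$, this gives

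$$\mathbb E\,H(N)\le\frac{2\beta}\gamma\,\mathbb E|V|+\frac{\delta|D|}2.\tag{9}$$

Let $S^*$ be an anonymization of $D$, and let $V^*$ be the set of its labels of positive quality. Then $V^*\in\mathcal F$, $V^*\subseteq A(D)$ and $|V^*|\le cl(S^*)$. Truthfulness implies $\sum_{r\in D}u_r(V^*)\ge Q(S^*)$. By Lemma 3(e),

$$\mathbb E\,s_D(V^*,N)\ge Q(S^*)-(\tau+1/\gamma+\mu)\,cl(S^*).\tag{10}$$

From the definition of $\pi_D$ we have, for every $N$,

$$\beta\,\mathbb E[s_D(V,N)\mid N]+H(N)=\ln Z_D(N)\ge\beta\,s_D(V^*,N).$$

Using (6), then this inequality, and then (9), we conclude that the output $S$ satisfies

$$\mathbb E\,Q(S)\ge\mathbb E\,s_D(V^*,N)-\frac{\mathbb E\,H(N)}\beta+\frac2\gamma\mathbb E|V|\ge\mathbb E\,s_D(V^*,N)-\frac{\delta|D|}{2\beta}.$$

Together with (10) and $2\beta\ge\epsilon$, this is (2). Finally, (3) gives $\ell/\alpha=\sqrt\ell(\sqrt\ell+\sqrt6)/\epsilon$ and $3/\gamma=\sqrt6(\sqrt\ell+\sqrt6)/\epsilon$, which yields the stated value. □

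## 7 Analytical Evaluation

### 7.1 Complexity Analysis

We count exact arithmetic operations, draws of random numbers, and lookups in hierarchies and hash tables at unit cost.

**Theorem 9.** *For full-domain generalization, TollPub processes $n$ records with $O(Gnm)$ operations.*

*Proof.* For each scheme $g$, one pass over the data determines the set $A_g$ of candidates in its image and the number $c_v$ of records covered by each of them. The sets $A_g$ partition $A(D)$, and the labels within one $A_g$ cover disjoint sets of records. Hence $V\subseteq A_g$ has weight $\prod_{v\in V}w_v$, where $w_v=e^{\beta(u(v)c_v-N_v-\mu)}$.

We first choose between the empty set, with weight 1, and the schemes $g$, with weights $\prod_{v\in A_g}(1+w_v)-1$. If $g$ is chosen, we order $A_g$ and draw the first element $v$ of $V$ with probability proportional to $w_v\prod_{v'>v}(1+w_{v'})$. Each later element $v'$ is then included independently with probability $w_{v'}/(1+w_{v'})$. This samples exactly from $\pi_D(\cdot\mid N)$ within the stated bound. □

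For local recoding, line 3 can be carried out by enumerating the subsets of $A(D)$, which takes exponential time. We do not know an efficient method. The related non-private problem of optimal $k$-anonymization is NP-hard [17].

### 7.2 Parameter Analysis

Table 1 evaluates Theorem 2 for the lattice sizes and values of $\delta$ used in [3]. The term $\delta n/\epsilon$ is below one for all four datasets.

| Dataset | $G$ | $\delta$ | Price at most |
|---|---|---|---|
| US Census | 19,440 | $10^{-5}$ | $k+53$ |
| Crash statistics | 15,552 | $10^{-6}$ | $k+56$ |
| Time use survey | 34,992 | $10^{-6}$ | $k+57$ |
| Health interviews | 14,580 | $10^{-7}$ | $k+59$ |

**Table 1.** Guaranteed price for $\epsilon=1$. The values are computed from the formula, not measured.

As an illustration, take the second row with $k=75$ and a dataset of $c$ identical records of quality one. The expected loss of TollPub is at most $131+\delta c$. SafePub with $\epsilon_{anon}=0.9$ loses more than $0.4c$, which is larger for all $c\ge330$. We also note that $k$ is a free parameter of TollPub, whereas SafePub derives it from $\epsilon$ and $\delta$.

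### 7.3 Optimality

The following lower bound applies to all truthful mechanisms, whatever their solution space and running time.

**Theorem 10.** *For all $\epsilon>0$ and $0<\eta<1$ there is a constant $C$ with the following property. For all $m\ge1$ and $0<\delta\le(2m)^{-C}$, there are $m$ attributes with hierarchies of height one, so that $G=2^m$, and a quality function such that, for every $k\ge1$ and every $(\epsilon,\delta)$-differentially private mechanism whose outputs are always truthful and $k$-anonymous, some dataset $D$ satisfies:*

- *(a) $|D|\ge k+(1-\eta)\ln(G/\delta)/\epsilon$;*
- *(b) a single label of quality one covers all records of $D$;*
- *(c) the output for $D$ has positive quality with probability at most $\eta$.*

The proof is given in Appendix B.

Let $\lambda^*$ be the infimum of the prices of compliant mechanisms, in the worst case over all hierarchies with at most $G$ full-domain schemes and all quality functions.

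**Corollary 11.** *Fix $\epsilon>0$. Let $G\ge2$, $\delta$ and $k$ vary so that $\ln(1/\delta)/\ln(2\log_2G)\to\infty$. Then, for full-domain generalization and for local recoding,*

$$\lambda^*=(1+o(1))\Big(k+\frac{\ln(G/\delta)}{\epsilon}\Big).$$

*Proof.* The upper bound follows from Theorem 2. For the lower bound, apply Theorem 10 with $m=\lfloor\log_2G\rfloor$, and let $S^*$ consist of $|D|$ copies of the label in (b). The expected quality of the mechanism is at most $\eta|D|$ by (c). So (2) forces $\lambda\ge(1-\eta-\delta/\epsilon)|D|$. The claim follows from (a), because $\delta\to0$ and $\eta$ is arbitrary. □

In [3], $\delta$ is described as the probability that the bound $e^\epsilon$ fails. Corollary 11 also holds under this stricter reading. Since it implies Definition 2, the lower bound carries over.

For the upper bound, let $\zeta>0$, and let $O$ be the set of outputs which are more than $e^{\epsilon+\zeta}$ times as likely for $D_1$ as for a neighbor $D_2$. Definition 2 gives $P[\mathcal M(D_1)\in O]\le\delta/(1-e^{-\zeta})$. It therefore suffices to run TollPub with $\epsilon-\zeta$ and $\delta(1-e^{-\zeta})$ for $\zeta=\epsilon/\ell$. This changes the price by a factor of $1+o(1)$.

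## 8 Related Work

The closest earlier work is SafePub [3], together with the theorem of Li et al. [14]. Gehrke et al. [10] and Cormode and Bharadwaj [5] have studied the same combination of sampling and thresholding. These methods lose a constant fraction of the records for fixed $\epsilon$. Miranda-Pascual et al. [18] report that sampling also reduces the utility of several standard mechanisms.

For a generalization which is fixed in advance, the problem reduces to releasing a histogram. Desfontaines et al. [7] found the optimal rule for deciding which classes to report. Cohen et al. [4] found it independently and also release counts which never exceed the true ones, with a deficit of about $\ln(1/\delta)/\epsilon$. Subtracting non-negative noise, and the term $\ln(1/\delta)/\epsilon$ in both of our bounds, are thus not new. Our contribution concerns labels which are chosen from the data and may overlap.

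Choosing such labels is a coverage problem. Gupta et al. [12] and Ghazi et al. [11] give polynomial-time private algorithms which obtain about $1-1/e$ of the optimum, with an additive error logarithmic in the size of the whole domain. Ghazi et al. also treat the addition and the removal of a record separately, as we do. Dick et al. [8] consider unknown domains. They split the budget, lose the factor $1-1/e$, and have an additive error polynomial in the number of items per user, which here is $G$. These algorithms do not release truthful records. Theorem 2 has no multiplicative loss and a sharp leading constant, but for local recoding it gives up polynomial running time.

Lebeda et al. [13] and Bao et al. [2] identify heavy nodes of a single tree with an error that grows very slowly with its height. This does not conflict with Theorem 10, which uses many attributes.

Our proofs draw on several known ideas. Step 1 of Theorem 6 is an alignment of random variables. Ding et al. [6] used this technique to show that selection mechanisms can release certain gaps at no extra cost. Liu and Talwar [15] release a selected candidate together with its score, at a constant multiple of the budget. The intuition for Lemma 7 comes from the freezing of the random energy model [20]. Comparing a record of the input with an independent record, as in Appendix B, is a standard way of proving lower bounds for private selection [1]. To our knowledge, the joint use of the tolls for search and release, and the resulting sharp price, have not appeared before.

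## 9 Summary and Discussion

We have shown that truthful, $k$-anonymous and differentially private publishing does not require giving up a constant share of the data. For additive quality models, an expected loss of about $k+\ln(G/\delta)/\epsilon$ per equivalence class suffices. In the regime of Corollary 11, no mechanism does better in the worst case.

The result has limits. It does not cover non-additive models such as Discernibility or the classification score of [3], and we do not prove an analogue of the smooth privacy property shown there. TollPub is not claimed to beat SafePub on every input. In particular, a class of low quality loses more records than one of high quality, so class sizes are not scaled uniformly as they are by sampling. Finally, at the parameters of Table 1 the lower-order terms are about as large as the leading term, and we have not run experiments.

## 10 Future Work

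A natural next step is to determine the second-order term of the optimal price, since it matters for realistic parameters. It would also be useful to find solution spaces richer than full-domain generalization for which line 3 can be sampled efficiently. Finally, particular hierarchies, such as a single deep tree, may admit a price below the worst case.

## A Proof of Lemma 7

*Proof.* Let $F(z)=H_2(\sigma(z))$. Since $\sigma'=-\beta\sigma(1-\sigma)$, we have

$$F'=-\beta\sigma(1-\sigma)\ln\frac{1-\sigma}{\sigma}.$$

Using $a\ln(1/a)\le1-a$ for $a=\sigma$ and for $a=1-\sigma$, we obtain

$$F+\frac{F'}\beta=\sigma^2\ln\frac1\sigma+(1-\sigma^2)\ln\frac1{1-\sigma}\le\sigma(1-\sigma)+(1+\sigma)\sigma=2\sigma.\tag{11}$$

The density $p$ is continuous, tends to zero, and satisfies $p'\le\alpha p$ except at $\tau$. Moreover, $0\le F\le\ln2$. Integration by parts and Lemma 3(b) give

$$-\int_0^\infty F'p\,dz=F(0)p(0)+\int_0^\infty Fp'\,dz\le\gamma\kappa+\alpha\,\mathbb E\,F(N_v).$$

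Multiplying (11) by $\beta p$ and integrating now yields

$$\beta\,\mathbb E\,F(N_v)\le2\beta\,\mathbb E\,\sigma(N_v)+\gamma\kappa+\alpha\,\mathbb E\,F(N_v).$$

The claim follows from $\beta-\alpha=\gamma$. □

## B Proof of Theorem 10

The dataset has two parts. On the first part, with about $k+\ln(G)/\epsilon$ records, the mechanism produces useful output with a probability not much larger than $\delta$. The second part, with about $\ln(1/\delta)/\epsilon$ records, is too small to raise this probability to a constant.

### B.1 Construction

Let $t\ge2$ be even, $J=\lfloor m/t\rfloor$ and $q=\binom t{t/2}$. Every attribute has the domain $\{0,\dots,q\}$ and is either retained or replaced by $*$. We fix $J$ disjoint groups of $t$ attributes each.

A label is *useful* if it is not $(*,\dots,*)$ and retains at least half of the attributes of every group. Useful labels have quality one, and all others have quality zero.

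For each group $i$, independently, we choose a uniform subset $T_i$ of $t/2$ of its attributes and a uniform value $a_i\in\{1,\dots,q\}$. The record $x_i$ has the value $a_i$ on the attributes of group $i$ outside $T_i$, and is zero everywhere else. We will use two facts.

- **Some useful label covers everything.** Take the label which suppresses the attributes on which some $x_i$ is nonzero and is zero elsewhere. It is useful, and it covers all $x_i$ and the all-zero record.
- **A fixed useful label covers $x_i$ with probability at most $1/q$.** If it retains a nonzero value in group $i$, this value must equal $a_i$. Otherwise it has at least $t/2$ zeros in group $i$, and their positions must be exactly $T_i$.

Let $B\ge1$ be an integer. For $I\subseteq\{1,\dots,J\}$, let $D_I$ consist of $k-1$ all-zero records and $B$ copies of $x_i$ for each $i\in I$. Let $\mathcal M$ be a mechanism as in the theorem.

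**Lemma 12.** *If $2J^2Be^{\epsilon B}\le q$, then $\mathcal M(D_{\{1,\dots,J\}})$ contains a useful label with probability at most $2Je^{\epsilon B}\delta/\epsilon$. The probability is over the records $x_i$ and the mechanism.*

*Proof.* Let $P_j$ be the largest probability, among all $I$ with $|I|=j$, that $\mathcal M(D_I)$ contains a useful label. A truthful, $k$-anonymous output for $k-1$ records is empty, so $P_0=0$.

Let $|I|=j\ge1$. Every label in $\mathcal M(D_I)$ covers at least $k$ records of $D_I$, so it covers some $x_i$ with $i\in I$. Let $O_i$ be the set of outputs which contain a useful label covering $x_i$. We apply (1) for fixed $x_1,\dots,x_J$ and then average over these records. This gives

$$P[\mathcal M(D_I)\in O_i]\le e^{\epsilon B}\big(P[\mathcal M(D_{I\setminus\{i\}})\in O_i]+\delta/\epsilon\big).$$

The output $\mathcal M(D_{I\setminus\{i\}})$ is independent of $x_i$. It has at most $(k-1+JB)/k\le JB$ distinct labels, and it contains a useful one with probability at most $P_{j-1}$. By the second fact, it lies in $O_i$ with probability at most $(JB/q)P_{j-1}$. Summing over $i\in I$, we get

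$$P_j\le Je^{\epsilon B}\Big(\frac{JB}qP_{j-1}+\frac\delta\epsilon\Big)\le\frac{P_{j-1}}2+\frac{Je^{\epsilon B}\delta}\epsilon.$$

The claim follows by induction on $j$. □

### B.2 Choice of Parameters

*Proof of Theorem 10.* Let $b=\ln(1/\delta)\ge C\ln(2m)$, and put

$$t=2\big\lceil\sqrt{b\ln(2m)}\big\rceil,\quad \omega=\ln\frac{2m^2t(t+1)}\epsilon,\quad B=\Big\lfloor\frac{t\ln2-\omega}\epsilon\Big\rfloor,\quad R=\Big\lfloor\frac{b-2t}\epsilon\Big\rfloor.$$

As $C\to\infty$ we have, uniformly in $m$ and $\delta$,

$$t\to\infty,\qquad \ln(2m)/t\to0,\qquad t/b\to0,\qquad \omega/t\to0.$$

For large $C$ it follows that $\omega>0$, $B\ge1$, $R\ge1$ and $\epsilon B\le t$. Lemma 12 applies, because

$$2J^2Be^{\epsilon B}\le\frac{2m^2t}\epsilon\,2^te^{-\omega}=\frac{2^t}{t+1}\le q.$$

Let $D$ be $D_{\{1,\dots,J\}}$ together with $R$ further all-zero records. By (1) and Lemma 12, $\mathcal M(D)$ contains a useful label with probability at most

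$$e^{\epsilon R}\big(2Je^{\epsilon B}+1\big)\frac\delta\epsilon\le e^{b-2t}\cdot3me^t\cdot\frac{e^{-b}}\epsilon=\frac{3me^{-t}}\epsilon.$$

This is at most $\eta$ for large $C$. Hence some fixed choice of $x_1,\dots,x_J$ satisfies (c). Property (b) is the first fact of Appendix B.1.

Finally, $|D|=k-1+JB+R$, and for large $C$,

$$\begin{aligned}\epsilon(JB+R-1)&\ge\Big(\frac mt-1\Big)(t\ln2-\omega-\epsilon)+b-2t-2\epsilon\\&\ge m\ln2+b-\frac{m(\omega+\epsilon)}t-3t-2\epsilon\\&\ge(1-\eta)(m\ln2+b).\end{aligned}$$

Since $m\ln2+b=\ln(G/\delta)$, this is (a). □
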